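# The cost of centering in bias robust estimation of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Madm and the Shorth are medians of absolute residuals about two different centers. The first has the least biased center, and the second has the least explosive scale. We determine exactly which pairs of maximum bias curves, one for the center and one for the explosion of the scale, can be attained by a quantile of the absolute residuals about an arbitrary center. The nominal distribution is assumed symmetric and unimodal, with a convex Mills ratio. At the normal model the two optimal curves are incompatible, but both classical centers can be improved. One can keep the bias curve of the median and have a smaller explosion bias than the Madm at every fraction of contamination $\varepsilon\in(0,1/2)$. One can also keep the explosion curve of the Shorth and reduce the bias of its center from order at least $\sqrt\varepsilon$ to about $1.451\varepsilon$ as $\varepsilon\to0$, which is best possible. If the nominal density is also log-concave, the factors $\lambda,\kappa\in[1,2]$ lost in location and in scale as $\varepsilon\to1/2$ obey the sharp inequality $(1+\lambda+\kappa)^2\le 8\lambda\kappa$. At the normal model we show that a score function other than a jump can escape this inequality, and we give finite sample versions of the optimal centers.

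## 1. Introduction

A robust summary of a sample usually consists of a center and a measure of the size of the residuals about that center. Under asymmetric contamination both numbers are biased, and one would like both biases to be small.

For the center alone the answer is due to Huber (1964): at a symmetric unimodal model no equivariant estimate has smaller maximum bias than the median. Martin and Zamar (1993a) studied the scale of the residuals. Within Huber's Proposal 2 they found the median to be the best center, and the median absolute residual about it (the Madm) to be nearly min-max. When the center is unrestricted, the nearly min-max estimate is the Shorth, the length of the shortest half of the data. The Shorth resists outliers better than the Madm, but its center is poor. The midpoint of the shortest half converges at the rate $n^{-1/3}$ [Andrews et al. (1972)], and its maximum bias under a fraction $\varepsilon$ of contamination is at least of order $\sqrt\varepsilon$.

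These two estimates use the same score function and differ only in their centers. It is therefore natural to ask whether a third center could combine their advantages. In this paper we find exactly how far that is possible. Table 1 summarizes the answer at the normal model.

TABLE 1
*Four centers for the median absolute residual, $F_0$ standard normal. The last two columns are upper limits as $\varepsilon\to1/2$.*

| Center | Location bias$/\varepsilon$ as $\varepsilon\to0$ | Maximum scale relative to the Shorth as $\varepsilon\to0$ | Location bias relative to the median | Maximum scale relative to the Shorth |
|---|---|---|---|---|
| Median | 1.253 | $1+0.785\varepsilon^2$ | 1 | 2 |
| Best center with the median's location curve | 1.253 | $1+0.042\varepsilon^2$ | 1 | 2 |
| Best center with the Shorth's scale curve | 1.451 | 1 | 2 | 1 |
| Midpoint of the shortest half | $\infty$ | 1 | 2 | 1 |

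Throughout, the scale is that of the residuals about the reported center, as in Martin and Zamar (1993a). One could report the median together with the length of the shortest half, or with a location-free scale such as those of Rousseeuw and Croux (1993). The corresponding interval would then no longer be guaranteed to contain half of the data.

Section 2 sets up the problem. Section 3 describes all attainable pairs of curves and constructs the optimal centers. Sections 4 and 5 evaluate the solution in closed form for small $\varepsilon$ and near breakdown. Section 6 considers other score functions, Section 7 finite samples and Section 8 influence functions. The proofs are collected in Section 9.

Earlier work has compared the curves of particular estimates. See Berrendero, Mazzi, Romo and Zamar (1998) for relative explosion rates near breakdown, Berrendero and Zamar (1999) for location and dispersion estimates, and Croux and Haesbroeck (2002) for centers based on subranges. Martin and Zamar (1993b) treat a different constrained problem, bias against efficiency. We know of no earlier sharp bound for the two biases jointly. Our lower bounds use distributions lying in two neighborhoods at once, a device of Huber (1964) developed by Donoho and Liu (1988) and He and Simpson (1993). Optimizing a criterion near a robust fit is also a known idea; see Maronna and Yohai (2015). The new tool is a convexity property (Lemma 1) which makes the upper and lower bounds agree.

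## 2. Residual quantiles with a general center

Write $\bar F_0=1-F_0$. We always suppose the following.

ASSUMPTION 0. $F_0$ has an even, positive and continuous density $f_0$, which is nonincreasing and continuously differentiable on $(0,\infty)$. The Mills ratio $\bar F_0/f_0$ is convex on $(0,\infty)$.

This holds for the normal, logistic, Laplace and Cauchy distributions. Their Mills ratios are $\int_0^\infty e^{-xu-u^2/2}du$, $1+e^{-x}$, $1$ and $(1+x^2)\operatorname{arccot}x$.

Fix $p\in(0,1)$ and put $\varepsilon^*=\min(p,1-p)$ and $a=F_0^{-1}[(1+p)/2]$. For a finite measure $F$ of mass greater than $p$, let
$$R(F,t)=\min\{r\ge0: F[t-r,t+r]\ge p\}.$$
This function is 1-Lipschitz in $t$ and tends to infinity with $|t|$. The ratio $R(F,t)/a$ is the M-estimate of scale about $t$ with the jump score $\chi_a(x)=I(|x|>a)$. The min-max solutions of Martin and Zamar (1993a) have this form, and the Madm and the Shorth correspond to $p=1/2$.

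A *component* is a function
$$g(x)=(1-\varepsilon_g)\,s_g^{-1}f_0[(x-\mu_g)/s_g],\qquad 0\le\varepsilon_g<\varepsilon^*,\quad s_g>0 .$$
We identify densities with measures and write $f_\varepsilon=(1-\varepsilon)f_0$. A distribution $F$ lies in the $\varepsilon_g$-contamination neighborhood of the model with parameters $(\mu_g,s_g)$ exactly when $F\ge g$ as measures.

A *center* is any real functional $T(F)$; equivariance is not required. Its two curves are
$$B_T(\varepsilon)=\sup\frac{|T(F)-\mu_g|}{s_g},\qquad R_T(\varepsilon)=\sup\frac{R[F,T(F)]}{s_g},$$
the suprema being over all $g$ with $\varepsilon_g=\varepsilon$ and all $F\ge g$. Implosion need not be tracked. Indeed $F[t-r,t+r]\le f_\varepsilon[-r,r]+\varepsilon$ whenever $F\ge f_\varepsilon$, so no center does worse against inliers than the Madm and the Shorth.

The separate optima are
$$t_0(\varepsilon)=F_0^{-1}\Big[\frac1{2(1-\varepsilon)}\Big],\qquad \rho(\varepsilon)=F_0^{-1}\Big[\frac12+\frac p{2(1-\varepsilon)}\Big]=R(f_\varepsilon,0).$$
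Every center has $B_T\ge t_0$, because the maximum of the two translates of $f_\varepsilon$ by $\pm t_0(\varepsilon)$ is a probability density. The median attains this bound, and its scale curve is $\rho_M(\varepsilon)=R[f_\varepsilon,t_0(\varepsilon)]$. Every center also has $R_T\ge\rho$, with equality for a minimizer of $R(F,\cdot)$ [Martin and Zamar (1993a), Sections 4 and 5].

## 3. The attainable pairs of curves

Call two components $f$ and $g$ *compatible* if $\int f\vee g\le1$, that is, if some distribution dominates both.

LEMMA 1. *If $f$ and $g$ are compatible, then $R(f\vee g,t)$ is a convex function of $t$.*

For a single log-concave density such convexity follows from Prékopa (1973). The envelope $f\vee g$, however, may be bimodal.

A *budget* is a function $\beta:[0,\varepsilon^*)\to[0,\infty]$ with $\beta\ge t_0$. Infinite values allow one to constrain only some levels of contamination. The requirement $B_T\le\beta$ says that $T(F)$ belongs to
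$$J_\beta(F)=\bigcap_{g\le F}\,[\mu_g-s_g\beta(\varepsilon_g),\ \mu_g+s_g\beta(\varepsilon_g)].$$
This is a closed interval containing the median of $F$. Let $T_\beta(F)$ be the smallest minimizer of $R(F,\cdot)$ on $J_\beta(F)$. This constrained S-estimate is location and scale equivariant. Put $t_g=\mu_g-s_g\beta(\varepsilon_g)$ and
$$\rho_\beta(\varepsilon)=\max\Big\{\rho(\varepsilon),\ \sup_g R(f_\varepsilon\vee g,\ t_g)\Big\},\tag{1}$$
where $g$ ranges over the components compatible with $f_\varepsilon$ for which $t_g>0$. The supremum involves only three real parameters.

THEOREM 1. *Suppose that Assumption 0 holds and let $\beta$ be a budget.*

(a) *Every center with $B_T\le\beta$ has $R_T\ge\rho_\beta$.*

(b) *The center $T=T_\beta$ has $B_T\le\beta$ and $R_T=\rho_\beta$.*

Thus one center is optimal for all $\varepsilon$ at once. The same is true when the roles of the two curves are exchanged. Given a function $r\ge\rho$, let $\bar t(\varepsilon,g)=\sup\{t:R(f_\varepsilon\vee g,t)\le r(\varepsilon)\}$ and
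$$\beta_r(\varepsilon')=\max\Big\{t_0(\varepsilon'),\ \sup_{\varepsilon,g}\frac{\mu_g-\bar t(\varepsilon,g)}{s_g}\Big\},\tag{2}$$
where $\varepsilon_g=\varepsilon'$ and $g$ is compatible with $f_\varepsilon$.

COROLLARY 1. *Every center with $R_T\le r$ has $B_T\ge\beta_r$. The center $T=T_{\beta_r}$ has $R_T\le r$ and $B_T=\beta_r$.*

The middle rows of Table 1 refer to $T_{t_0}$ and $T_{\beta_\rho}$.

*An example.* Take $p=1/2$ and the components $0.8N(0,1)$ and $0.8N(1/3,4/9)$. The second is the larger on $(-0.299,1.499)$, and their envelope $L$ has mass $0.990$, so they are compatible. The second component gives mass $1/2$ to the interval $1/3\pm(2/3)\rho(0.2)=[-0.258,0.925]$. Hence $R(L,\cdot)$ has a strict local minimum at $1/3$, and by Lemma 1 this is its unique minimum. Place the remaining mass far away. A center that attains the Shorth's bound at $\varepsilon=0.2$ must then equal $1/3$, which exceeds $t_0(0.2)=0.319$.

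## 4. Small fractions of contamination

In this section $F_0=\Phi$, with density $\varphi$, and $p=1/2$. For $c>a$ define
$$v(c)=\frac{a\varphi(a)+c\varphi(c)}{1-a^2},\qquad D(c)=\varphi(a)-\varphi(c)+a\,v(c),$$
$$d(c)=\frac{\Phi(c)-1/4-v(c)}{D(c)},\qquad \gamma(c)=\frac1{D(c)}-d(c).$$
The numerator of $d$ has derivative $\varphi(c)(c^2-a^2)/(1-a^2)>0$. It vanishes at $c_0\approx1.655$, where $\gamma(c_0)\approx1.451$. Let $c_1\approx2.161$ be the first point beyond $c_0$ at which $\gamma=\sqrt{\pi/2}$, the slope of $t_0$ at zero. There $d(c_1)\approx0.291$.

THEOREM 2. *Let $F_0=\Phi$ and $p=1/2$.*

(a) *Let $c\in[c_0,c_1]$. If $B_T(\varepsilon)\le\gamma(c)\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$, then*
$$R_T(\varepsilon)/\rho(\varepsilon)\ge1+\tfrac12d(c)^2\varepsilon^2+o(\varepsilon^2).$$
*Equality holds for $T_\beta$ with $\beta=\gamma(c)\sqrt{2/\pi}\,t_0$.*

(b) *$\beta_\rho(\varepsilon)=\gamma(c_0)\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$.*

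(c) *$\rho_{t_0}(\varepsilon)<\rho_M(\varepsilon)$ for every $\varepsilon\in(0,1/2)$.*

For the Madm, $\rho_M/\rho=1+\pi\varepsilon^2/4+o(\varepsilon^2)$. So about 95% of this second order excess can be removed at no cost in location bias, and the remainder cannot. Removing all of it raises the slope of the location curve by 16%.

By comparison, the midpoint of the shortest half has an infinite slope. To see this, put the contamination at $a+\sqrt\varepsilon$. For small $\varepsilon$ the interval $\sqrt\varepsilon\pm a$ has mass above $1/2$, while a half that misses the contamination has half-length at least $\rho(\varepsilon)>a$. The shortest half therefore contains the contamination, and its midpoint is at least $\sqrt\varepsilon$.

## 5. Near the breakdown point

For $1\le\lambda\le2$ let
$$\kappa(\lambda)=3\lambda-1-2\sqrt{2\lambda(\lambda-1)}.$$
This function decreases from 2 to 1.

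THEOREM 3. *Suppose that Assumption 0 holds, $f_0$ is log-concave and $p=1/2$. Let $1\le\lambda\le2$ and let $\varepsilon\to1/2$.*

(a) *If $\limsup B_T(\varepsilon)/t_0(\varepsilon)\le\lambda$, then $\liminf R_T(\varepsilon)/\rho(\varepsilon)\ge\kappa(\lambda)$.*

(b) *For $\beta=\lambda t_0$ we have $\rho_\beta(\varepsilon)/\rho(\varepsilon)\to\kappa(\lambda)$.*

Equivalently, factors $\lambda,\kappa\in[1,2]$ can be guaranteed together if and only if
$$(1+\lambda+\kappa)^2\le8\lambda\kappa.\tag{3}$$
The condition is symmetric in location and scale, and it does not depend on $F_0$. The Madm and the Shorth sit at its two ends. Any center that matches the median doubles the scale, as the median does. Any center that matches the Shorth doubles the location bias. The midpoint of the shortest half does no worse, since that half contains the median and so $B_T\le t_0+\rho$. Every center loses a factor of at least $(1+\sqrt2)/2$ in one of the two curves.

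## 6. Other score functions

Now let $\chi$ be even and nondecreasing on $[0,\infty)$, with $\chi\ge0$, $\chi(\infty)=1$ and $E_{F_0}\chi(X)=1/2$. The last condition is the one that gives breakdown point $1/2$. Put
$$S_\chi(F,t)=\sup\{s:E_F\chi[(X-t)/s]>1/2\},$$
and define $S^+_{\chi,T}$ like $R_T$, with $S_\chi$ in place of $R$. For the Shorth this curve is $\rho/a$.

THEOREM 4. *Let $F_0=\Phi$ and $p=1/2$, and consider score functions as above.*

(a) *If $S^+_{\chi,T}(\varepsilon)\le\rho(\varepsilon)/a$ for some $\varepsilon\in(0,1/2)$, then $S_\chi=R/a$. Hence $S^+_{\chi,T}\le\rho/a$ on $[0,1/2)$ implies $B_T\ge\beta_\rho$.*

(b) *For each $\eta>0$ there are a score function $\chi$ and an equivariant center $T$ with $B_T=t_0$ and*
$$\limsup_{\varepsilon\to1/2}\ aS^+_{\chi,T}(\varepsilon)/\rho(\varepsilon)\le1+\eta.$$

By (a), the price of matching the Shorth exactly is the same for all these M-estimates. It is a slope of $1.451$ at zero and a factor 2 at breakdown. Part (b) shows that (3) is a property of the jump score. Jumps solve both min-max problems of Martin and Zamar (1993a), but once the center must have the median's curve, another score with the same breakdown point nearly halves the explosion near $1/2$. We do not determine the best $\chi$ for a given budget and a fixed $\varepsilon$.

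## 7. Finite samples

An empirical distribution $F_n$ dominates no component, so the constraint must be relaxed. Fix $\Delta>0$ and put $\Delta'=3\Delta/p$. Consider the components $g$ such that $\varepsilon_g+\Delta'<\varepsilon^*$ and $g(I)\le F_n(I)+\Delta$ for all intervals $I$. Let $J_n$ be the intersection of the corresponding intervals $\mu_g\pm s_g\beta(\varepsilon_g+\Delta')$. Let $T_n$ be the smallest minimizer of $R(F_n,\cdot)$ on $J_n$.

THEOREM 5. *Let $F_0=\Phi$ and let $\beta$ be a budget. Then $J_n$ is never empty. Suppose that the sample is i.i.d. from $F\ge g$, where $\varepsilon_g=\varepsilon$ and $\varepsilon+\Delta'<\varepsilon^*$. With probability at least $1-2e^{-n\Delta^2/2}$,*
$$|T_n-\mu_g|\le s_g\,\beta(\varepsilon+\Delta')\quad\text{and}\quad R(F_n,T_n)\le s_g\,\rho_\beta(\varepsilon+\Delta').$$

For instance, take $p=1/2$, $\beta=\beta_\rho$ and $\Delta=2\sqrt{(\log n)/n}$. The scale then satisfies the Shorth's bound in the limit, uniformly over each neighborhood. By Theorem 2(b), the error of the center at the uncontaminated model is almost surely $O(\sqrt{(\log n)/n})$. So the cube root rate is not a necessary price of the Shorth's bias curve.

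## 8. Influence functions

Centers that are approximately linear pay much more than the optimal ones. Let $F_0=\Phi$, $p=1/2$ and $R_T=\rho$. Put the contamination at a fixed $x$ with $|x|>a$. For small $\varepsilon$, the only interval of half-length $\rho(\varepsilon)$ with mass at least $1/2$ is centered at zero. The influence function $\psi$ of $T$ therefore vanishes outside $[-a,a]$.

Suppose also that $E_\Phi[X\psi(X)]=1$, the usual consequence of equivariance for a smooth functional. Then
$$\sup|\psi|\ge\Big(\int_{-a}^a|x|\varphi\Big)^{-1}\approx6.16,\qquad \frac1{E_\Phi\psi^2}\le\int_{-a}^ax^2\varphi\approx0.071 .$$
Such a center has efficiency at most about 7.1%, and its gross error sensitivity is more than four times the slope in Theorem 2(b).

## 9. Proofs of lemmas and theorems

Compatibility of $f=f_\varepsilon$ and $g$ is equivalent to each of
$$\int(g-f)_+\le\varepsilon,\qquad\int(f-g)_+\le\varepsilon_g,\qquad\int f\wedge g\ge1-\varepsilon-\varepsilon_g.\tag{4}$$
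The overlap $\int f\wedge g$ tends to zero when $|\mu_g|+|\log s_g|\to\infty$. Also, the median of a distribution dominating both components lies between $t_g$ and $t_0(\varepsilon)$. Thus for any budget and any compatible $g$,
$$t_g\le t_0(\varepsilon).\tag{5}$$

PROOF OF LEMMA 1. Let $k=(1/f_0)'$, which is odd and is nonnegative on $(0,\infty)$. The Mills ratio has derivative $k\bar F_0-1$, so $k\bar F_0$ is nondecreasing on $(0,\infty)$. In particular $k$ is locally bounded, and $L=f\vee g$ is positive and locally Lipschitz.

On the half-line of those $l$ with $L[l,\infty)>p$, define $u=u(l)$ by $L[l,u]=p$. Then $u'=L(l)/L(u)$ is positive and locally Lipschitz. For almost every $l$,
$$(\log u')'=L(l)\,\{(1/L)'(u)-(1/L)'(l)\}.\tag{6}$$
For almost every $l$, the function $L$ agrees at $l$, in value and derivative, with one of the two components. Let $w_1$ be the mass of that component and let $z_1\ne0$ be $l$ standardized by its parameters. Define $w_2$ and $z_2\ne0$ in the same way at $u$. The braces in (6) equal $k(z_2)/w_2-k(z_1)/w_1$.

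The mass of $L$ outside $[l,u]$ is at most $1-p$, so
$$w_1F_0(z_1)+w_2\bar F_0(z_2)\le1-p<\min(w_1,w_2).$$
It follows that
$$w_2\bar F_0(z_2)<w_1\bar F_0(z_1),\qquad w_1F_0(z_1)<w_2F_0(z_2).$$
Multiplying these inequalities gives $z_1<z_2$. If $z_1<0<z_2$, the braces are clearly nonnegative. If $0<z_1<z_2$, then
$$\frac{k(z_2)}{w_2}=\frac{k(z_2)\bar F_0(z_2)}{w_2\bar F_0(z_2)}\ge\frac{k(z_1)\bar F_0(z_1)}{w_1\bar F_0(z_1)}=\frac{k(z_1)}{w_1}.$$
The case $z_1<z_2<0$ follows by reflection. Hence $u$ is convex. The linear map from endpoints to midpoint and half-length carries the epigraph of $u$ onto that of $R(L,\cdot)$. □

PROOF OF THEOREM 1. (a) Suppose that $r=R_T(\varepsilon)<\infty$. Let $g$ be compatible with $f_\varepsilon$, put $L=f_\varepsilon\vee g$, and let $F=L+(1-\int L)\delta_y$.

An interval of $F$-mass at least $p$ has $f_\varepsilon$-mass at least $p-\varepsilon>0$. If its half-length is at most $r$, it therefore lies in a bounded set that does not depend on $y$. Choosing $y$ outside this set gives $R[L,T(F)]\le r$. The choice $g=f_\varepsilon$ shows that $r\ge\rho(\varepsilon)$.

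For general $g$ we have $R(L,0)\le\rho(\varepsilon)\le r$. Moreover $T(F)\ge t_g$, since $F\ge g$ and $B_T\le\beta$. If $t_g>0$, Lemma 1 gives $R(L,t_g)\le r$. Thus $r\ge\rho_\beta(\varepsilon)$.

(b) The location bound holds by construction. By equivariance it remains to bound the minimum of $R(F,\cdot)$ on $J_\beta(F)$ when $F\ge f_\varepsilon$. If $0\in J_\beta(F)$, this minimum is at most $\rho(\varepsilon)$.

Otherwise we may assume, after a reflection, that the left endpoint $t^*$ of $J_\beta(F)$ is positive. There are components $g_j\le F$ with $0<t_{g_j}\to t^*$. Each is compatible with $f_\varepsilon$, and
$$R(F,t_{g_j})\le R(f_\varepsilon\vee g_j,t_{g_j})\le\rho_\beta(\varepsilon).$$
By continuity $R(F,t^*)\le\rho_\beta(\varepsilon)$. Equality of the curves follows from (a). □

PROOF OF COROLLARY 1. By Lemma 1, the set $\{t:R(f_\varepsilon\vee g,t)\le r(\varepsilon)\}$ is a closed interval containing zero. So $\rho_\beta\le r$ holds exactly when $t_g\le\bar t(\varepsilon,g)$ for all compatible pairs, that is, when $\beta\ge\beta_r$. Apply Theorem 1(a) with $\beta=B_T$ and Theorem 1(b) with $\beta=\beta_r$. □

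The next two lemmas are used for Theorem 2. In them $F_0=\Phi$, $p=1/2$, and expectations refer to a standard normal $X$.

LEMMA 2. *Let $c\in[c_0,c_1]$ and let $q$ be a polynomial of degree at most 2 with $q(a)\le0$. Then*
$$E[Xq(X)]\le d(c)\,Eq_++\gamma(c)\,Eq_-.$$
*Equality holds for $q(x)=(x-a)(x+c)$. The inequality is strict if $q\le0$ everywhere and $q\not\equiv0$.*

PROOF. Let $h=-\gamma(c)$ on $(-c,a)$ and $h=d(c)$ elsewhere. We claim that every polynomial of degree at most 2 satisfies
$$E[Xq(X)]=E[h(X)q(X)]+q(a)\,v(c)/D(c).$$
The integrals of $\varphi$, $x\varphi$ and $(x^2-1)\varphi$ over $(-c,a)$ are $\Phi(c)-1/4$, $\varphi(c)-\varphi(a)$ and $-(1-a^2)v(c)$. Since $\gamma+d=1/D$, the identity holds for $q=1$, $x$ and $x^2-1$, which proves the claim. All three assertions follow by comparing $hq$ with $d(c)q_++\gamma(c)q_-$ pointwise. □

LEMMA 3. *Let $g_n$, with parameters $(\varepsilon_n',\mu_n,s_n)\to(0,0,1)$, be compatible with $f_n=f_{\varepsilon_n}$, where $\varepsilon_n\to0$. Suppose that $0<t_n\le\mu_n$ and $R(f_n\vee g_n,t_n)>\rho(\varepsilon_n)$. Along a subsequence there are $\eta_n>0$ and a nonzero polynomial $q$ of degree at most 2, with $q\le0$ on $[-a,a]$, such that*
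$$\mu_n/\eta_n\to E[Xq(X)],\qquad\liminf\varepsilon_n/\eta_n\ge Eq_+,\qquad\liminf\varepsilon_n'/\eta_n\ge Eq_-.$$

PROOF. Let $\eta_n=|\varepsilon_n-\varepsilon_n'|+\mu_n+|s_n-1|$. Along a subsequence, $(\varepsilon_n-\varepsilon_n',\mu_n,s_n-1)/\eta_n$ converges to a nonzero vector $(q_0,q_1,q_2)$. Then $(g_n-f_n)/\eta_n\to q\varphi$ in $L^1$, where $q=q_0+q_1x+q_2(x^2-1)$. The three limit statements follow from $q_1=E[Xq(X)]$ and (4).

Let $W_n$ be the interval $t_n\pm\rho(\varepsilon_n)$. By hypothesis,
$$\int_{W_n}(g_n-f_n)_+<\tfrac12-f_n(W_n)=O(t_n^2)=o(\eta_n).$$
Hence $\int_{-a}^aq_+\varphi=0$. □

PROOF OF THEOREM 2. Implicit differentiation of $(1-\varepsilon)[\Phi(t+r)-\Phi(t-r)]=1/2$ gives, for small $\varepsilon$ and $t$,
$$R(f_\varepsilon,t)=\rho(\varepsilon)\,[1+t^2/2+O(t^4)].\tag{7}$$

*Lower bound in* (a). Fix $a'>a$ and let $q(x)=(x-a')(x+c)$. For small $\eta>0$ put $f=w\varphi$ and $g=w\varphi e^{\eta q}$, with $w$ chosen so that $F=f\vee g$ has mass one. Both are components, and $f=f_\varepsilon$ with $\varepsilon=1-w$. As $\eta\to0$ we have $s_g\to1$ and
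$$\varepsilon/\eta\to Eq_+,\qquad\varepsilon_g/\eta\to Eq_-,\qquad\mu_g/\eta\to E[Xq(X)].$$
Both $\varepsilon$ and $\varepsilon_g$ are continuous in $\eta$, so each takes all small positive values.

Let $t=T(F)$. Then $|t|\le B_T(\varepsilon)=O(\varepsilon)$. Since $F=f$ on $[-c,a']$, we have $R(F,t)=R(f_\varepsilon,t)$ for small $\eta$. Also $t\ge\mu_g-s_gB_T(\varepsilon_g)$, so
$$\liminf t/\varepsilon\ge\{E[Xq(X)]-\gamma(c)Eq_-\}/Eq_+.$$
By Lemma 2 the right side tends to $d(c)$ as $a'\downarrow a$. Now use (7).

*Equality in* (a). The stated budget satisfies $\beta(\varepsilon)=\gamma(c)\varepsilon+o(\varepsilon)$. Take $\varepsilon_n\to0$ and components $g_n$ compatible with $f_n=f_{\varepsilon_n}$, such that $t_n=t_{g_n}>0$ and $R(f_n\vee g_n,t_n)>\rho(\varepsilon_n)$. By (1) and (7) it suffices to show that $\limsup t_n/\varepsilon_n\le d(c)$. We may pass to subsequences.

By (4) the overlap is at least $1/2-\varepsilon_n$. So we may assume that $g_n$ converges to a multiple $g$ of a normal density, and (4) gives $g\le\varphi$. Since $t_n>0$ and $\beta\ge t_0$, we have $g_n(0,\infty)>1/2$. Therefore $g=\varphi$ on $(0,\infty)$, and hence everywhere. Lemma 3 now applies and gives
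$$0<t_n/\eta_n\le E[Xq(X)]-\gamma(c)Eq_-+o(1).$$
The strict case of Lemma 2 rules out $Eq_+=0$. The right side is at most $d(c)Eq_++o(1)$, and $\liminf\varepsilon_n/\eta_n\ge Eq_+$. This gives the required bound.

(b) Fix $\gamma>\gamma(c_0)$ and suppose that $\beta_\rho(\varepsilon_n')>\gamma\varepsilon_n'$ along some sequence $\varepsilon_n'\downarrow0$. Since $\gamma>\sqrt{\pi/2}$, for large $n$ formula (2) provides compatible pairs $f_n=f_{\varepsilon_n}$ and $g_n$, the latter with parameters $(\varepsilon'_n,\mu_n,s_n)$, such that
$$t_n=\mu_n-s_n\gamma\varepsilon_n'>0,\qquad R(f_n\vee g_n,t_n)>\rho(\varepsilon_n).$$
The overlap is at least $1/2-\varepsilon_n'$. So along a subsequence $g_n$ converges to a normal density $g$ with mean $\mu=\lim t_n$, while $f_n\to f$ and $\rho(\varepsilon_n)\to r\in(0,\infty]$. By (4), $f\le g$. Then
$$\tfrac12\ge g(\mu-r,\mu+r)\ge g(-r,r)\ge f(-r,r)=\tfrac12 .$$
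Thus $f=g$ on $(-r,r)$, which forces $f=g=\varphi$. Lemmas 2 and 3, with $d(c_0)=0$, yield
$$0<t_n/\eta_n\le[\gamma(c_0)-\gamma]Eq_-+o(1).$$
This is impossible, because $q$ is nonzero and nonpositive on $[-a,a]$, so that $Eq_->0$. Hence $\limsup\beta_\rho(\varepsilon)/\varepsilon\le\gamma(c_0)$.

For the reverse inequality, use the distribution $F$ constructed in (a), with $c=c_0$ and $T=T_{\beta_\rho}$. We have just shown that $B_T(\varepsilon)=O(\varepsilon)$. Since $R_T=\rho$, (7) forces $T(F)=0$ for small $\eta$. So $\beta_\rho(\varepsilon_g)\ge\mu_g/s_g$, and
$$\liminf_{\varepsilon\to0}\beta_\rho(\varepsilon)/\varepsilon\ge E[Xq(X)]/Eq_-.$$
The right side tends to $\gamma(c_0)$ as $a'\downarrow a$.

(c) Fix $\varepsilon$ and let $\beta=t_0$. Consider the compatible $g$ with $t_g\ge0$. By (4), $(\mu_g,\log s_g)$ is bounded. The inequality $t_0(\varepsilon_g)\le\mu_g/s_g$ keeps $\varepsilon_g$ away from $1/2$. These $g$ therefore form a compact set, on which $R(f_\varepsilon\vee g,t_g)$ is continuous. Since $\rho(\varepsilon)<\rho_M(\varepsilon)$, it suffices to prove strict inequality for each $g$.

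If $t_g<t_0(\varepsilon)$, then already $R(f_\varepsilon,t_g)<\rho_M(\varepsilon)$. By (5), the only other case is $t_g=t_0(\varepsilon)=t$. Here $f_\varepsilon(-\infty,t]=g[t,\infty)=1/2$, so compatibility forces $g\ge f_\varepsilon$ on $(t,\infty)$. The two components have different masses there, so they agree at no more than two points. Hence $R(f_\varepsilon\vee g,t)<R(f_\varepsilon,t)=\rho_M(\varepsilon)$. □

PROOF OF THEOREM 3. By log-concavity, $f_0/\bar F_0\ge\alpha=2f_0(0)$ on $[0,\infty)$. With $K=\alpha^{-1}\log4$ this gives
$$\bar F_0(x)\ge4\bar F_0(x+K),\qquad x\ge0.\tag{8}$$
Write $\tau=t_0(\varepsilon)$ and $\rho=\rho(\varepsilon)$. Since $\bar F_0(\tau)=(1/2-\varepsilon)/(1-\varepsilon)=2\bar F_0(\rho)$, we have $\tau<\rho\le\tau+K$ and $\tau\to\infty$. Put
$$\Psi(s)=1+[1-(\lambda-1)s]\,\frac{s-1}{s+1}=3\lambda-1-(\lambda-1)(s+1)-\frac{2\lambda}{s+1}.$$
For $1<\lambda\le2$ the maximum of $\Psi$ is $\kappa(\lambda)$, attained at $s=\sqrt{2\lambda/(\lambda-1)}-1\ge1$.

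(a) The case $\lambda=2$ is trivial. By continuity of $\kappa$ we may enlarge $\lambda$ slightly, and so assume that $1<\lambda<2$ and that $B_T(\varepsilon)\le\lambda\tau$ for $\varepsilon$ near $1/2$. We use the budget equal to $\lambda t_0$ on that range and to $\infty$ elsewhere.

Let $s>1$ maximize $\Psi$. As $\Psi(s)>1$, we have $0<1-(\lambda-1)s<1$. Put $\nu=\tau-K'$ and $\mu=(1+s)\nu$, where $K'>1$ is a constant. Let $g$ have parameters $(\varepsilon,\mu,s)$. For large $\tau$, integration over $[\nu,\nu+1]$ gives
$$\int f_\varepsilon\wedge g\ge\frac{1-\varepsilon}{s}f_0(\nu+1)\ge\frac{(1-\varepsilon)\alpha}{s}\,e^{\alpha(K'-1)}\bar F_0(\tau).$$
If $K'$ is large enough, this is at least $2(1-\varepsilon)\bar F_0(\tau)=1-2\varepsilon$, and the pair is compatible.

Let $L=f_\varepsilon\vee g$ and
$$t=t_g=\mu-\lambda s\tau=[1-(\lambda-1)s]\tau+O(1),\qquad y=\frac{2t}{1+s}-\nu.$$
For large $\tau$ we have $t>0$ and $-\tau<y<-K$. The interval $[y,\mu+sy]$ has midpoint $t$ and half-length $t-y=\Psi(s)\tau+O(1)$. By (8),
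$$L[y+K,\mu+sy]\le(1-\varepsilon)[1-F_0(y+K)+F_0(y)]<(1-\varepsilon)[1-F_0(-\tau)]=\tfrac12.$$
Hence $R(L,t)\ge t-y-K=\kappa(\lambda)\tau+O(1)$, and Theorem 1(a) applies.

(b) By (a), only the upper bound is needed. For $\lambda=1$, (5) gives $\rho_\beta(\varepsilon)\le\rho+\tau$. Let $\lambda>1$. Take any sequence $\varepsilon\to1/2$ and compatible components $g$ with parameters $(\varepsilon',\mu,s)$ and $t=\mu-\lambda s\tau'>0$, where $\tau'=t_0(\varepsilon')$. Put $L=f_\varepsilon\vee g$ and $\nu=\mu/(1+s)$.

Compatibility gives
$$1\ge f_\varepsilon(-\infty,\nu]+g[\nu,\infty)=(2-\varepsilon-\varepsilon')F_0(\nu).$$
So $\bar F_0(\nu)\ge(1-\varepsilon-\varepsilon')/2\ge\frac14\max\{\bar F_0(\tau),\bar F_0(\tau')\}$, and by (8),
$$\nu\le\min(\tau,\tau')+K.\tag{9}$$

Next, $s$ is bounded above. Otherwise the overlap would tend to zero along a subsequence with $s\to\infty$, and (4) would give $\tau'\to\infty$. But $t>0$ and (9) imply $\lambda<(1+K/\tau')(1+1/s)$, a contradiction. It now follows from (9) that
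$$t\le[1-(\lambda-1)s]\,\nu+O(1).\tag{10}$$

If $\nu\le K$, then $t=O(1)$ and $R(L,t)\le\rho+O(1)$. If $\nu>K$, consider the intervals $[-\nu,\nu+sK]$ and $[\nu-K,\mu+s\nu]$. Bound $L$ below by $f_\varepsilon$ to the left of $\nu$ and by $g$ to its right. Each interval then has mass at least
$$\tfrac12[1-2\bar F_0(\nu)]+\tfrac12[\bar F_0(\nu-K)-\bar F_0(\nu)]\ge\tfrac12 .$$
Thus $R(L,0)\le\nu+O(1)$ and $R(L,\mu)\le s\nu+O(1)$. Since $0<t\le\mu$, Lemma 1 gives
$$R(L,t)\le\nu+t\,\frac{s-1}{s+1}+O(1).$$
For $s\le1$ this is at most $\tau+O(1)$. For $s>1$, by (9) and (10), it is at most $\Psi(s)\nu+O(1)\le\kappa(\lambda)\tau+O(1)$. □

PROOF OF THEOREM 4. Write $w=1-\chi$ and $\rho=\rho(\varepsilon)$.

(a) Suppose that $\chi\ne\chi_a$ on a set of positive measure, and let $\sigma=\rho/a>1$. The ratio $\varphi(\sigma x)/\varphi(x)$ is strictly decreasing in $|x|$. The Neyman–Pearson lemma therefore gives
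$$(1-\varepsilon)E_\Phi w(X/\sigma)<f_\varepsilon[-\rho,\rho]=\tfrac12 .$$
The inequality persists for some $\sigma'>\sigma$.

Let $F=f_\varepsilon+\varepsilon\delta_y$. The function $E_\Phi w[(X-t)/\sigma']$ is largest at $t=0$, and every $t$ is at distance at least $y/2$ from either $0$ or $y$. As $w(\infty)=0$ and $\varepsilon<1/2$, for large $y$ we get $E_Fw[(X-t)/\sigma']<1/2$ for all $t$. Hence $S^+_{\chi,T}(\varepsilon)\ge\sigma'>\rho/a$, contrary to the hypothesis.

So $\chi=\chi_a$ except possibly at $\pm a$, and the values there do not affect $S_\chi$. The last assertion is Corollary 1.

(b) Take $a_0<a$ close to $a$. Let $w(x)=1$ for $|x|\le a_0$ and $w(x)=\theta a_0^2/x^2$ otherwise, with $\theta\in(0,1)$ chosen so that $E_\Phi w=1/2$. Since $w$ is upper semicontinuous and vanishes at infinity, the sets
$$\{t:S_\chi(F,t)\le\sigma\}=\{t:E_Fw[(X-t)/\sigma]\ge1/2\},\qquad\sigma>0,$$
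are compact. Let $T(F)$ be the smallest minimizer of $S_\chi(F,\cdot)$ on $J_{t_0}(F)$. Then $B_T=t_0$.

Fix $\xi\in(0,1)$ and put $\sigma=(1+\xi)\rho/a_0$. We show that $S^+_{\chi,T}(\varepsilon)\le\sigma$ for $\varepsilon$ near $1/2$, which proves (b). As in the proof of Theorem 1(b), it suffices to show that
$$\int w[(x-t)/\sigma]\,(f_\varepsilon\vee g)(x)\,dx\ge\tfrac12\tag{11}$$
for every compatible $g$ with parameters $(\varepsilon',\mu,s)$ and $t=\mu-st_0(\varepsilon')>0$.

If $0\le t\le\xi\rho$, the weight in (11) equals one on $[-\rho,\rho]$, and we are done. Otherwise $\xi\rho<t<\rho$ by (5). The weight then equals one on $[-\xi\rho,\xi\rho]$, so $f_\varepsilon$ contributes at least $1/2-\bar\Phi(\xi\rho)$. On $[\mu,\mu+s]$ the mass of $g$ exceeds $1/6$, and that of $f_\varepsilon$ is at most $\bar\Phi(\xi\rho)$. The left side of (11) is therefore at least
$$\tfrac12-\bar\Phi(\xi\rho)+\big[\tfrac16-\bar\Phi(\xi\rho)\big]\,w[(\mu+s)/\sigma].\tag{12}$$

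It remains to bound $\mu+s$. The mass of $f_\varepsilon$ outside $[-\rho,\rho]$ is $1/2-\varepsilon$, so (4) gives
$$g[-\rho,\rho]\ge\tfrac12-\varepsilon'=g(-\infty,t]\ge g(-\infty,-\rho].$$
That is, $\Phi[(\rho-\mu)/s]\ge2\Phi[(-\rho-\mu)/s]$. Inequality (9) used only compatibility, and it gives $\mu=(1+s)O(\rho)$. Since $(\log\Phi)'(z)\le1+|z|$, for $s\ge1$ we obtain $\log2\le(2\rho/s)\,O(\rho)$.

Thus $s=O(\rho^2)$ and $\mu+s=O(\rho^3)$, uniformly in $g$. The last term of (12) is then at least a positive constant times $\rho^{-4}$. This exceeds $\bar\Phi(\xi\rho)$ for large $\rho$, and (11) follows. □

PROOF OF THEOREM 5. Let $g$ be any component used in defining $J_n$, and let $z=t_0(\varepsilon_g+\Delta')$. Then
$$F_n(-\infty,\mu_g+s_gz]\ge(1+\Delta')/2-\Delta>1/2,$$
and likewise for $[\mu_g-s_gz,\infty)$. So $J_n$ contains every sample median.

By equivariance assume that $F\ge f_\varepsilon$. We use the inequality $P(\sup_x|F_n(x)-F(x)|>u)\le2e^{-2nu^2}$ of Massart (1990), with $u=\Delta/2$. With the stated probability, $f_\varepsilon(I)\le F_n(I)+\Delta$ for all intervals $I$. On this event $f_\varepsilon$ is one of the components defining $J_n$, which gives the location bound.

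Let $g$ be any of those components, and let $g'$ be obtained from it by raising $\varepsilon_g$ to $\varepsilon_g+\Delta'$. Put $L=f_\varepsilon\vee g$ and $L'=f_{\varepsilon+\Delta'}\vee g'$. The line splits into at most three intervals, on each of which $L$ equals one of the two normal components. Therefore
$$L'(I)\le(1-\Delta')L(I)\le(1-\Delta')[F_n(I)+3\Delta]$$
for every interval $I$.

Taking $I$ to be the whole line shows that $g'$ is compatible with $f_{\varepsilon+\Delta'}$. Also $L'(I)\ge p$ implies $F_n(I)\ge p(1+\Delta')-3\Delta=p$, so $R(F_n,\cdot)\le R(L',\cdot)$. It follows that $R(F_n,0)\le\rho(\varepsilon+\Delta')$, and that $R(F_n,t_{g'})\le\rho_\beta(\varepsilon+\Delta')$ whenever $t_{g'}>0$. The left endpoint of $J_n$ is the supremum of the $t_{g'}$, and the argument ends as in Theorem 1(b). □
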